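# How Far Does the Trusted Cluster Reach? Sharp Limits of Mean-Shift Filtering in Byzantine-Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SignGuard defense maps each client's gradient to a few sign statistics, clusters these features by mean shift, and trusts the largest cluster. We ask how far a trusted feature can lie from the benign ones when $m$ Byzantine clients cooperate. We call this distance, measured in bandwidths, the *reach* of the filter. It is unbounded even when all benign features coincide. For the Gaussian kernel on a line, the reach is $(\pi\sqrt2+o(1))\,m/\sqrt{\ln m}$, and in every dimension it is $O(m)$. For the flat kernel on a line, it is $\Theta(\sqrt m)$. This advantage of the flat kernel disappears with $O(\log m)$ features, where its reach is linear in $m$ up to logarithmic factors. The attacks on a line are graded versions of the *Little is Enough* attack, and they place almost every Byzantine client in the trusted cluster.

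## I. Introduction

In federated learning, a server trains a model from the gradients of $n$ clients, of which $m<n/2$ may be Byzantine [2]. Well-crafted attacks such as *Little is Enough* (LIE) [3] and Min-Max/Min-Sum [4] evade many distance-based defenses. Xu, Huang, Song and Lan [1] observed that these attacks change the proportions of positive, zero and negative gradient entries. Their defense, SignGuard, clusters these proportions by mean shift and keeps the largest cluster. It does not need to know $m$.

The convergence analysis in [1] assumes that the filtered average is accurate. It does not determine what membership in the largest cluster guarantees. A mean-shift cluster is a basin of attraction, and the attacker helps to shape it. Moreover, the crafted attacks evaluated in [1] use one malicious vector, or two in the case of the ByzMean attack introduced there.

In this paper, we let every Byzantine client send a different vector and ask how far the trusted cluster can be stretched. The underlying question is how far mean shift can carry a data point. To our knowledge it has not been studied. Our contributions are as follows.

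- We give a chain attack that makes all but $o(m)$ Byzantine clients trusted and moves the mean of the trusted features by an unbounded number of bandwidths.
- We determine the reach on a line, with the exact leading constant for the Gaussian kernel and up to a constant factor for the flat kernel.
- We prove that the flat kernel has nearly linear reach in dimension $O(\log m)$. The worst case over dimensions is therefore settled, up to logarithms, for both kernels.

## II. Background and Related Work

### A. Attacks and Defenses in Federated Learning

Several aggregation rules have error bounded by a constant multiple of the benign spread, independently of $n$ [5], [6]. Assumption 2 of [1] postulates a bound of this kind for SignGuard. Adaptive attacks on feature-based filters typically try to imitate benign features, as in [7]. Our attack gets features accepted although they are far from every benign one.

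### B. Existing Analyses of Clustering

Mean shift goes back to [8]. Its ascent property and convergence are well studied [9]–[12], and Proposition 1 and Lemma 1 below follow from those standard arguments. They give only a linear upper bound on the reach.

Hennig [13] studies how added points dissolve clusters, and [15] gives split and merge certificates under distribution shift. The closest attack is the bridge of Biggio et al. [14] against single-linkage clustering. There, any sufficiently fine chain joins two clusters. For mean shift, the estimated density must also increase along the whole chain, and the cost of this requirement is what we determine.

Our high-dimensional construction uses the folding idea of Ben-Tal and Nemirovski [16], in forms close to [17] and [18]. Counter-like constructions are also known to make $k$-means run for exponentially many steps [19]. Here the steps must also add up to a long displacement.

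## III. Rethinking of Mean-Shift Filtering

**Mean-Shift Filter.** Let $x_1,\dots,x_n\in\mathbb R^p$ be the features, scaled so that the bandwidth is 1. Mean shift iterates

$$y_{t+1}=\Phi(y_t),\qquad \Phi(y)=\frac{\sum_i K(x_i-y)\,x_i}{\sum_i K(x_i-y)}.$$

The *flat* kernel is $K(u)=\mathbf 1[\|u\|\le1]$, and the features within distance 1 of $y$ form its *window*. The *Gaussian* kernel is $K(u)=e^{-\|u\|^2/2}$. The corresponding densities are

$$f(y)=\sum_i\bigl(1-\|y-x_i\|^2\bigr)_+\qquad\text{and}\qquad f(y)=\sum_i e^{-\|y-x_i\|^2/2}.$$

One trajectory starts from each feature. Clients whose trajectories have the same limit form a cluster, and the largest cluster is *trusted*.

The first proposition shows that attacks with few distinct vectors cannot stretch the trusted cluster far.

**Proposition 1.** *For either kernel, along a trajectory started at a feature, $f(y_t)$ is nondecreasing and*

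$$\sum_t\|y_{t+1}-y_t\|^2\le2\ln n.\tag{1}$$

*Suppose all benign features are at the origin and the Byzantine features take $q$ distinct values. Then every trusted feature has norm at most $2q$ for the flat kernel, and at most*

$$\min\bigl\{(2q+1)\sqrt{2\ln n},\ \sqrt{2\pi}\,m+\sqrt{2\ln n}+1\bigr\}$$

*for the Gaussian kernel.*

*Proof.* See Appendix A.

In all asymptotic statements, $m\to\infty$ and $\beta=m/n<1/2$ is bounded away from zero.

**New Chain Attack.** On a line, place the Byzantine features $x_0<\dots<x_{m-1}$ as follows. The origin is chosen so that the smallest benign feature is at $b$.

- *Flat kernel:* $x_j=\sqrt j/2$ and $b=\sqrt{m-1}/2-1$.
- *Gaussian kernel:* $x_j=X(j)$ and $b=X(m-1-\ln^2m)$, where

$$X(j)=sj-\kappa j^2,\qquad e^{-2\pi^2/s^2}=\frac1{m\ln^2m},\qquad\kappa=\frac s{m\ln m}.$$

In the Gaussian case, $b=(\pi\sqrt2+o(1))\,m/\sqrt{\ln m}$.

**Proposition 2.** *For large $m$, every $x_j\le b$ lies in the cluster of $b$. This covers all but $o(m)$ Byzantine clients, and it remains true if each $x_j$ is moved along the line by at most $m^{-3}$. If all benign features equal $b$, the mean of the trusted features is displaced by $(1+o(1))\beta b/3$ for the flat kernel and by $(1+o(1))\beta b/2$ for the Gaussian kernel.*

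*Proof.* See Appendix B.

This attack is a graded form of LIE. Recall that LIE sends $\mu-z\sigma$, where $\mu,\sigma\in\mathbb R^d$ are the coordinate-wise mean and standard deviation. Suppose that benign gradients have no zero entries, so that their sign statistics lie on a line. If the ratios $\mu_j/\sigma_j$ are distinct, varying $z$ produces every positive proportion that is a multiple of $1/d$.

Each Byzantine client therefore uses its own $z$ and rescales its vector to the median benign norm, which passes the norm filter. Rounding and SignGuard's random choice of coordinates perturb the features by $O(d^{-1/2})$ in probability. This is within the stated tolerance when $n$ and the bandwidth are fixed and $d$ is large.

## IV. Our Reach Analysis

### A. System Overview and Problem Setup

**Threat Model.** The attacker knows the benign features, the kernel and the bandwidth, and chooses $m$ arbitrary features.

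**Defender's Capability.** The server runs mean shift to convergence with a fixed bandwidth. We favor the server by letting all benign features coincide, so they always belong to the trusted cluster.

**Definition 1 (Reach).** Place the $n-m$ benign features at the origin of $\mathbb R^p$. The reach $R_p$ is the supremum of $\|x_i\|$ over all Byzantine placements and all trusted clients $i$.

The reach is nondecreasing in $p$. Merging nearby limits, as implementations often do, preserves all our lower bounds.

### B. Main Results

**Theorem 1.** *For the flat kernel and large $m$,*

$$\tfrac12\sqrt{m-1}-1\le R_1\le11\sqrt m+1.$$

**Theorem 2.** *For the Gaussian kernel,*

$$R_1=\bigl(\pi\sqrt2+o(1)\bigr)\frac m{\sqrt{\ln m}},$$

*and $R_1\le R_p\le(\sqrt{2\pi}+o(1))\,m$ for every $p$.*

*Proof.* The lower bounds follow from Proposition 2, and the bound on $R_p$ from Proposition 1. The upper bounds on $R_1$ are proved in Appendices C and D.

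**Remark 1.** A chain of discrete points creates ripples in $f$, and the attacker must overcome them by increasing the density of the chain. For the flat kernel, the ripples in $f'$ have constant size, so the density must grow linearly. For the Gaussian kernel they are exponentially small in the squared density. Smoothness of the kernel thus helps the attacker.

By (1), travelling a distance $L$ takes at least $L^2/(2\ln n)$ steps. On a line, each feature enters and leaves the flat window at most once, so there are only $O(n)$ steps. In higher dimensions, the attacker can reuse features.

**Theorem 3.** *There is an absolute constant $C$ such that, for the flat kernel, large $m$ and $p\ge10\lceil\log_2m\rceil+8$,*

$$\frac m{(\ln m)^C}\le R_p\le2m.$$

*Proof.* The upper bound is in Proposition 1. The lower bound is proved in Appendix E.

**Remark 2.** In the construction, groups of polylogarithmically many features act as binary counters. Each group moves the iterate forward in about $m$ tiny steps and then hands it to the next group. The construction needs high precision and carries only the starting feature into the trusted cluster. It rules out a better general guarantee, but we do not propose it as a practical attack.

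### C. Limiting the Reach

Two simple changes limit the reach in every dimension.

First, the server can trust a client only if more than $n/2$ features lie within one bandwidth of its own, as in the majority test of [20]. One of those features is benign, so the reach is at most 1. Every benign client passes if the benign features have diameter at most 1, and $m$ need not be known.

Second, the server can stop after $I$ iterations. By (1) and Cauchy–Schwarz, no trajectory then moves more than $\sqrt{2I\ln n}$. An iteration cap is therefore also a security parameter.

## V. Conclusion and Future Work

Membership in the largest mean-shift cluster does not place a client within any fixed number of bandwidths of the benign clients. We determined the possible distance on a line, and up to logarithms in high dimension. These results concern the clustering filter. SignGuard's norm clipping still bounds each update, and we have not measured the effect on model accuracy.

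Two gaps remain. For the flat kernel in fixed dimension $p\ge2$, our bounds are $\Omega(\sqrt m)$ and $O(m)$. This includes sign statistics when the attacker also uses zero entries. For the Gaussian kernel with $p\ge2$, a factor $\sqrt{\ln m}$ is open.

## References

[1] J. Xu, S.-L. Huang, L. Song, T. Lan, "Byzantine-robust federated learning through collaborative malicious gradient filtering," arXiv:2109.05872.

[2] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, J. Stainer, "Machine learning with adversaries: Byzantine tolerant gradient descent," NeurIPS, 2017.

[3] G. Baruch, M. Baruch, Y. Goldberg, "A little is enough: Circumventing defenses for distributed learning," NeurIPS, 2019.

[4] V. Shejwalkar, A. Houmansadr, "Manipulating the Byzantine," NDSS, 2021.

[5] S. P. Karimireddy, L. He, M. Jaggi, "Learning from history for Byzantine robust optimization," ICML, 2021.

[6] Y. Allouah, R. Guerraoui, J. Stephan, "Towards trustworthy federated learning with untrusted participants," ICML, 2025.

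[7] A. Mahdavi et al., "TinyGuard: A lightweight Byzantine defense for resource-constrained federated learning via statistical update fingerprints," arXiv:2602.02615.

[8] K. Fukunaga, L. Hostetler, "The estimation of the gradient of a density function, with applications in pattern recognition," IEEE Trans. Inf. Theory, 1975.

[9] D. Comaniciu, P. Meer, "Mean shift: A robust approach toward feature space analysis," IEEE TPAMI, 2002.

[10] M. Á. Carreira-Perpiñán, "Gaussian mean-shift is an EM algorithm," IEEE TPAMI, 2007.

[11] Y. Aliyari Ghassabeh, "On the convergence of the mean shift algorithm in the one-dimensional space," Pattern Recognit. Lett., 2013.

[12] R. Yamasaki, T. Tanaka, "Convergence analysis of mean shift," IEEE TPAMI, 2024.

[13] C. Hennig, "Dissolution point and isolation robustness," J. Multivariate Anal., 2008.

[14] B. Biggio et al., "Is data clustering in adversarial settings secure?" AISec, 2013.

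[15] A. Bayati, S. Salapaka, S. Talebi, "How much distribution shift can a clustering withstand?" arXiv:2611.22000.

[16] A. Ben-Tal, A. Nemirovski, "On polyhedral approximations of the second-order cone," Math. Oper. Res., 2001.

[17] P. Hrubeš, "On the nonnegative rank of distance matrices," Inf. Process. Lett., 2012.

[18] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," Neural Networks, 2017.

[19] A. Vattani, "k-means requires exponentially many iterations even in the plane," Discrete Comput. Geom., 2011.

[20] D. Alistarh, Z. Allen-Zhu, J. Li, "Byzantine stochastic gradient descent," NeurIPS, 2018.

## Appendix

### A. Proof of Proposition 1

Write $v_t=y_{t+1}-y_t$. Note that $f(y_0)\ge1$ and $f\le n$.

**Flat kernel.** Let $S$ be the window of $y_t$. Since $y_{t+1}$ is its mean and $|S|\ge f(y_t)$,

$$f(y_{t+1})\ge\sum_{i\in S}\bigl(1-\|x_i-y_{t+1}\|^2\bigr)=f(y_t)+|S|\,\|v_t\|^2\ge f(y_t)\bigl(1+\|v_t\|^2\bigr).\tag{2}$$

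As $\|v_t\|\le1$, taking logarithms gives (1). There are finitely many windows, so the iteration terminates.

The sum in (2) is positive, so consecutive windows intersect. Join two features when their distance is at most 2. Each window is then a clique, and features with the same limit are connected. A shortest path from a trusted feature to the origin has at most $q$ edges.

**Gaussian kernel.** Jensen's inequality gives

$$\ln f(y_t+\theta v_t)-\ln f(y_t)\ge(\theta-\theta^2/2)\|v_t\|^2,\qquad0\le\theta\le1.$$

This proves (1) and shows that $f\ge1$ on the polygonal path through the iterates.

Put $A=\sqrt{2\ln n}$. The benign limit $y_\infty$ satisfies

$$n-m\le f(y_\infty)\le m+(n-m)e^{-\|y_\infty\|^2/2},$$

so $\|y_\infty\|\le A$. Suppose a trusted feature has norm $L>A$. Its path meets every sphere about the origin of radius $\rho\in(A,L]$. Hence

$$1\le\sum_i e^{-(\rho-\|x_i\|)^2/2}\qquad(A<\rho\le L).$$

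Integration gives $L-A\le\sqrt{2\pi}\,m+1$. Each such $\rho$ is also within $A$ of the norm of a Byzantine feature, so $L-A\le2qA$. ∎

### B. Proof of Proposition 2

On a line, define the drift $V(x)=\sum_iK(x_i-x)(x_i-x)$. It has the sign of $\Phi(x)-x$ and is a positive multiple of $f'(x)$ almost everywhere.

**Lemma 1.** *On a line, every trajectory is monotone, and:*

*(a) If $V>0$ on $[x_0,b]$, all trajectories starting in that interval have the same limit.*

*(b) If a trajectory increases from $y_0$ to $y_\infty$, then $f$ is nondecreasing on $[y_0,y_\infty]$.*

*Proof.* The map $\Phi$ is nondecreasing wherever it is defined. For the Gaussian kernel, its derivative is a variance. For the flat kernel, moving the window right removes its leftmost points and adds points on the right. Hence trajectories are monotone.

For (a), a trajectory from $x\in[x_0,b]$ eventually exceeds $b$, because $\Phi$ is either continuous or finitely valued. If $\Phi^j(x)>b$, then $\Phi^i(b)\le\Phi^{i+j}(x)\le\Phi^{i+j}(b)$ for all $i$.

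For (b), let $y_t\le x<y_{t+1}$. In the flat case, some feature lies in $[y_{t+1},y_t+1]$, so $\Phi(x)$ is defined. In both cases $\Phi(x)\ge y_{t+1}>x$. ∎

Benign features contribute nonnegative drift at every $x\le b$. It therefore suffices to show that the drift $V$ of the Byzantine features alone is positive on $[0,b]$.

**Flat kernel.** Put $H(u)=4(u_+)^2$. An interval with endpoints $u<u'\le x_{m-1}$ contains $H(u')-H(u)$ Byzantine features, up to an error of at most 1. Writing $\#$ for this count,

$$V(x)=\int_0^1\bigl(\#(x+v,x+1]-\#[x-1,x-v)\bigr)\,dv\ge\int_0^1v\bigl(H'(x+v)-H'(x-v)\bigr)\,dv-2.$$

The difference of derivatives is at least $8v$, so $V(x)\ge2/3$. Perturbations of size $m^{-3}$ change this lower bound by $o(1)$.

**Gaussian kernel.** Put $\psi(u)=ue^{-u^2/2}$ and $W=\ln^2m$. Write $x=X(j_0)$ for a real $j_0\in[0,m-1-W]$. With $v=j-j_0$ and $s'=s-2\kappa j_0$, we have

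$$X(j)-x=s'v-\kappa v^2,\qquad s'\le s,\qquad s'\sim s.$$

Terms with $|v|>W$ contribute $O(m^{-3})$, both here and in the lattice sums below. Including the missing terms with $j<0$ only lowers the drift. Taylor expansion therefore gives

$$V(x)\ge\sum_{j\in\mathbb Z}\psi(s'v)-\kappa\sum_{j\in\mathbb Z}v^2\psi'(s'v)-O(\kappa^2W^5+m^{-3}).$$

We have $|\hat\psi(\omega)|=\sqrt{2\pi}\,|\omega|e^{-\omega^2/2}$ and $\int u^2\psi'(u)\,du=-2\sqrt{2\pi}$. By Poisson summation, uniformly in $j_0$, the first sum is $O(s^{-2}e^{-2\pi^2/s^2})$ and the second is $-(2\sqrt{2\pi}+o(1))s^{-3}$. Thus

$$V(x)\ge\frac{2\sqrt{2\pi}-o(1)}{s^2m\ln m}=\Omega(1/m).$$

Since $|\psi'|\le1$, the permitted perturbations change $V$ by only $O(m^{-2})$.

Finally, only $O(\sqrt m)$ features exceed $b$ in either case, each by $o(b)$. The average of $x_j$ is $(2/3+o(1))b$ for the flat chain and $(1/2+o(1))b$ for the Gaussian chain. This gives the stated displacements. ∎

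### C. Proof of Theorem 1

Suppose a trusted feature is at $-L<-1$. Its limit has density at least $n-m>m$, so it lies in $(-1,1)$. By Lemma 1, $f$ is nondecreasing and at least 1 on $[-L,-1]$.

Take $u$ with $-L+1\le u\le-4$. A unit interval with midpoint $x$ contains at most $\frac43f(x)$ features. Hence $[u-1,u+3]$ contains at most $\frac{16}3f(u+3)$ features.

The iterates in $[u,u+2]$ have distinct windows. Each change of window requires a feature in $(u+1,u+3]$ to enter or a feature in $[u-1,u+1)$ to leave. There are therefore at most $7f(u+3)$ such iterates.

Steps have length at most 1. So the steps from these iterates have total length at least 1, and they end no later than $u+3$. By (2) and Cauchy–Schwarz,

$$f(u+3)-f(u)\ge\frac{f(u)}{7f(u+3)}.$$

If $f(u+3)\le2f(u)$, the increase is at least $1/14$. Otherwise it is at least 1. It follows that $f(x)\ge(x+L)/42$ on $[-L,-1]$. Only Byzantine features contribute there, so

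$$\frac{(L-1)^2}{84}\le\int_{-L}^{-1}f\le\frac{4m}3.$$

Thus $L\le1+11\sqrt m$. ∎

### D. Proof of Theorem 2

Suppose a trusted feature is at $-L$. We may assume $L\ge m/\ln m$. With $A=\sqrt{2\ln n}$, Appendix A and Lemma 1 show that $f$ is nondecreasing on $[-L,-A]$, with values in $[1,n]$.

Fix $\varepsilon\in(0,1)$ and put $W=m^{\varepsilon/4}$. Divide $[-L,-(1-\varepsilon)L]$ into intervals of length $4W$, discarding any remainder. On one of them, $\ln f$ increases by at most

$$\frac{8W\ln n}{\varepsilon L}\le m^{-1+\varepsilon/3}.$$

Since $f\ge1$, some feature $x$ lies within $A\le W$ of the midpoint of that interval. Consequently

$$|f(x+u)-f(x)|\le2m^{-1+\varepsilon/3}f(x)\qquad(|u|\le W).\tag{3}$$

We show that a density this flat near a feature must be large. Choose an even Schwartz function $g\ge0$ with $g(0)=1$, $\int g\le2\pi(1+\varepsilon)$, and $\hat g$ supported in $[-1,1]$. A smoothed Fejér kernel has these properties: square the Fourier transform of a smooth even approximation to $\mathbf 1_{[-1/2,1/2]}$ supported in that interval, and normalize.

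Put $\Omega=\sqrt{2(1-\varepsilon)\ln m}$ and define $w$ by

$$\hat w(\omega)=\frac{\hat g(\omega/\Omega)\,e^{\omega^2/2}}{\Omega\sqrt{2\pi}}.$$

The convolution of $w$ with $e^{-u^2/2}$ is $g(\Omega u)$, and $\int w\le(1+\varepsilon)\sqrt{2\pi}/\Omega$. Integration by parts gives, for every fixed $r$,

$$|w(u)|\le C_{r,\varepsilon}\,\Omega^rm^{1-\varepsilon}(1+|u|)^{-r}.$$

Use this bound with $r=2$ together with (3) on $|u|\le W$. On $|u|>W$, use it with large $r$ together with $f\le n$. Since $x$ is itself a feature,

$$1\le\sum_ig(\Omega(x_i-x))=\int w(u)f(x+u)\,du\le f(x)\,\frac{(1+\varepsilon)\sqrt{2\pi}+o(1)}\Omega+o(1).$$

Monotonicity of $f$ now gives

$$\bigl((1-\varepsilon)L-A\bigr)\frac{(1-o(1))\,\Omega}{(1+\varepsilon)\sqrt{2\pi}}\le\int_x^{-A}f\le\sqrt{2\pi}\,m+1.$$

Letting $m\to\infty$ and then $\varepsilon\to0$ yields $L\le(\pi\sqrt2+o(1))\,m/\sqrt{\ln m}$. ∎

### E. Proof of Theorem 3

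Put

$$k=\lceil\log_2m\rceil,\qquad M=2^k,\qquad N=k^2,\qquad a=\frac1{8k^3}.$$

We use a bandwidth $\Lambda$, chosen in Step 6, and rescale at the end.

**Step 1: Balls of different radii.** Represent a closed ball with center $o$ and radius $r\le\Lambda$ by the two features $(o,\pm\sqrt{\Lambda^2-r^2})$. They lie in the window of $(y,0)$ exactly when $y$ lies in the ball, and their mean is $(o,0)$.

At the cost of one coordinate, we may therefore use the following iteration: move to the mean of the centers of all balls containing the current point. Balls may be repeated. The center of a ball of radius $\Lambda$ is itself a feature.

**Step 2: The curve.** Write an integer $\tau$ as $PM+\tau'$ with $0\le\tau'<M$. Call $P$ its *period* and $P\bmod5$ its *class*. Let $b_0,\dots,b_{k-1}$ be the bits of $\tau'$, least significant first, and put

$$d_l=\sum_{j<l}2^j\,\mathbf 1[b_j\ne b_l]\qquad(0\le l<k).$$

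Thus $d_0=0$ and $d_{k-1}=\min(\tau',M-1-\tau')$.

For each class $e$, let $b_j^e$ and $d_l^e$ equal $b_j$ and $d_l$ on that class and zero elsewhere. Also put

$$\chi^e(\tau)=\bigl(M-\operatorname{dist}(\tau,eM+5M\mathbb Z)\bigr)_+.$$

Call these $10k+5$ functions *basic*. The curve $y(\tau)$ has first coordinate $\tau$, and its other coordinates are $\sqrt a$ times the basic functions.

For $l\ge1$, consider the two *slacks*

$$d_l-d_{l-1},\qquad2^l-1-d_l-d_{l-1}.\tag{4}$$

The first vanishes if $b_l=b_{l-1}$, and the second vanishes otherwise. The one that does not vanish is at least 1. Since their product is zero,

$$d_l^2-d_{l-1}^2=(2^l-1)(d_l-d_{l-1}).$$

The following are therefore combinations of basic functions with coefficients $O(M)$:

- $(b_j^e)^2$, $(d_l^e)^2$ and $\tau^e:=\sum_j2^jb_j^e$;
- the indicator of class $e$, which equals $(\chi^e+\tau^e-\tau^{e-1})/M$;
- the restriction to one class of $\tau'(M-\tau')=d_{k-1}(M-1-d_{k-1})+\tau'$;
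- every continuous $5M$-periodic function of size $O(M^2)$ that is quadratic between consecutive multiples of $M$.

For the last item, subtract the piecewise linear interpolant, which is a combination of the $\chi^e$.

In particular, $\|y(\tau)\|^2-\tau^2$ is a combination of basic functions. So every function of the form

$$h(\tau)=-\tau^2+(\text{affine in }\tau)+(\text{combination of basic functions})\tag{5}$$

that is nonnegative somewhere is the *trace* $r^2-\|y(\tau)-o\|^2$ of a ball. By projection, we take $o$ in the affine hull of the curve.

With this choice, if some traces average to $\mathrm{const}-\|y(\tau)-y(t+1)\|^2$, their centers average to $y(t+1)$. We will arrange this for the traces that are nonnegative at $\tau=t$.

**Step 3: Decomposing the squared distance.** We treat period 0, since the other periods follow by translation. Fix $0\le t<M$ and let $c$ be its number of trailing ones. In Steps 3 and 4, $b_j$ and $d_l$ denote the functions of class 0.

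Let $\ell_l$ be the slack in (4) that vanishes at $t$. Define

$$\delta_l=d_l(\tau)-d_l(t),\qquad\sigma_l=1-2b_l(t),\qquad\xi_j=\mathbf 1[b_j(\tau)\ne b_j(t)],$$

$$\rho_l=2^l-1-2d_{l-1}(t)=1+\sum_{j\le l-2}2^{j+1}\mathbf 1[b_j(t)=b_{l-1}(t)].$$

Checking the two cases of (4) gives

$$\sigma_l\delta_l-\sigma_{l-1}\delta_{l-1}=\sigma_{l-1}\ell_l,\qquad\delta_l^2-\delta_{l-1}^2=\rho_l\ell_l.\tag{6}$$

Also $\delta_0=0$ and $d_l(t+1)-d_l(t)=\sigma_l\mathbf 1[l>c]$.

Now consider

$$S_t(\tau)=\|y(\tau)-y(t+1)\|^2-\|y(t)-y(t+1)\|^2+2(1+2a)(\tau-t).$$

The two functions $u\in\{\chi^1,M-\chi^0\}$ equal $\tau$ on $[0,M]$. The contributions to $S_t$ are as follows.

- The first coordinate, $\chi^0$, $\chi^1$ and the linear term give $(\tau-t)^2+a\sum_u[(u-t)^2+2(\tau-u)]$.
- Each $d_l$ gives $a(\delta_l^2-2\sigma_l\delta_l\mathbf 1[l>c])$.
- Each $b_j$ gives $a\epsilon_j\xi_j$, where $\epsilon_j=-1$ for $j\le c$ and $\epsilon_j=1$ otherwise.
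- The remaining coordinates give $aZ(\tau)$, where $Z$ is a sum of squares that is independent of $t$ and vanishes on $[0,M]$.

Telescoping (6), we obtain

$$S_t=G_t+\sum_{l=1}^{k-1}(\alpha_l\rho_l+\gamma_l)\ell_l+a\sum_j\epsilon_j\xi_j.\tag{7}$$

Here $\alpha_l=1+a(k+2-l)$. The number $\gamma_l$ depends only on $l$, $c$ and $b_{l-1}(t)$, and $|\gamma_l|\le2ak$. With $\Gamma=(\tau-t)^2-\delta_{k-1}^2$, the first term is

$$G_t=(1+2a)\Gamma+a\sum_u\bigl[(u-t)^2-(\tau-t)^2+2(\tau-u)\bigr]+aZ.$$

The terms in $t^2$ cancel, so $G_t$ is affine in $t$ on each half of the period. Let $D=\operatorname{dist}(\tau,[0,M-1])$. We claim that

$$G_t=0\ \text{on the half containing }t,\qquad G_t\ge1\ \text{on the other half},\qquad G_t\ge D^2/2\ \text{elsewhere}.\tag{8}$$

Inside the period, $G_t=(1+2a)\Gamma$. Here $\Gamma=0$ on the half containing $t$, and $\Gamma=|M-1-2\tau|\,|M-1-2t|\ge1$ on the other half.

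Outside the period, $|\delta_{k-1}|\le|\tau-t|-7D/8$. Indeed, off class 0 we have $|\delta_{k-1}|=d_{k-1}(t)\le|\tau-t|-D$. On other periods of class 0 we have $|\delta_{k-1}|\le M/2\le D/8$. Hence $\Gamma\ge\frac78D|\tau-t|$.

Each $u$ is 1-Lipschitz, so $|u-\tau|\le2D$ and $|u-t|\le|\tau-t|$. Each bracket in $G_t$ is therefore at least $-8D|\tau-t|$. Since $|\tau-t|\ge D$ and $a$ is small, (8) follows.

**Step 4: Splitting into few reusable functions.** We write $NS_t$ as a sum of $N$ functions, called *slots*, each depending on little information about $t$.

Put $k'=k-2-\lceil\log_2N\rceil$, and let $[t^-,t^+]$ be the dyadic block of $2^{k'}$ integers containing $t$. For $j<k'$, define:

- $t^\circ=t^-$ and $t_j=t^\circ+N2^jb_j(t)$ if $b_{k-2}(t)=0$;
- $t^\circ=t^+$ and $t_j=t^\circ-N2^j(1-b_j(t))$ otherwise.

Since $N2^j\le M/8$, all these integers lie in the same half as $t$. Moreover, $\sum_j(t_j-t^\circ)=N(t-t^\circ)$.

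Every slot *reads* the bits $b_j(t)$ with $j\le c$ or $j\ge k'$. These determine $c$ and $t^\circ$. The slots are:

| Type | Function | Further bits read |
|---|---|---|
| (i) $j<k'$ | $G_{t_j}$ | $b_j$ |
| (ii) $1\le l<k$ | $G_{t^\circ}+N(\alpha_l+\gamma_l)\ell_l$ | $b_{l-1},b_l$ |
| (iii) $j\le l-2$, $l<k$ | $G_{t^\circ}+N\alpha_l2^{j+1}\mathbf 1[b_j(t)=b_{l-1}(t)]\,\ell_l$ | $b_j,b_{l-1},b_l$ |
| (iv) all remaining slots | $G_{t^\circ}$ | none |

There is at least one slot of type (iv). By (7) and the affinity of $G_t$, the slots sum to $N(S_t-a\sum_j\epsilon_j\xi_j)$.

Add $a\xi_j$ to every slot that reads bit $j$. Let $n_j$ be the number of such slots, and put $E_l=\sum_{j\le l}(N\epsilon_j-n_j)$. These numbers depend only on $c$, and $a|E_l|\le1/4$. What is still missing from $NS_t$ is

$$a\sum_{l=1}^{k-1}E_{l-1}(\xi_{l-1}-\xi_l)+aE_{k-1}\xi_{k-1}.$$

Add the $l$th summand to slot $l$ of type (ii). It vanishes when $\ell_l=0$, and otherwise it is dominated by $N(\alpha_l+\gamma_l)\ell_l\ge N/2$. Add the last term to one slot of type (iv). It vanishes on the half containing $t$, and elsewhere its size is at most $G_{t^\circ}/2$.

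The resulting functions $C_1,\dots,C_N$ sum to $NS_t$ and satisfy:

- $C_i(\tau)=0$ if $\tau$ is in period 0 and agrees with $t$ on all bits read by slot $i$;
- $C_i(\tau)\ge a$ at all other points of period 0;
- $C_i(\tau)\ge D^2/4$ outside period 0.

Each $C_i$ is determined by the bits it reads. As $t$ varies, a slot therefore takes at most $8(k+1)2^{k-k'}=O(k^3)$ values. The zero sets of these values partition the period.

**Step 5: Balls that follow the curve.** The density must increase along the trajectory, so we add balls that supply this increase. Let $Q\le M/(10N)$ be the number of periods, and put

$$F(\tau)=M^2/2+2(1+2a)(N+3)\tau,\qquad z_P=(P+3/2)M.$$

Then $0<F(z_P)\le M^2$ for $-2\le P<Q$.

Let $B_P$ be the quadratic B-spline with knots $PM,\dots,(P+3)M$, repeated with period $5M$. It is $C^1$, with $0\le B_P\le3/4$ and $|B_P''|\le2/M^2$. On period $P$, the usual reproduction of linear functions gives $\sum_{j=P-2}^PF(z_j)B_j=F$.

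Let $\pi_P$ be the $5M$-periodic extension of

$$(\tau-z_P)^2-(|\tau-z_P|-3M/2)_+^2\qquad(|\tau-z_P|\le5M/2).$$

Define

$$g_P=F(z_P)B_P-\bigl[(\tau-z_P)^2-\pi_P\bigr]-\mathbf 1[\tau\text{ has class }P+3].$$

For $|\tau-z_P|\le5M/2$, the bracket is the squared distance to $[PM,(P+3)M]$. Elsewhere it lies between $M^2$ and $(\tau-z_P)^2$. Thus $g_P\ge0$ on periods $P,P+1,P+2$, and $g_P\le-1$ at all other integers.

Return to period 0 and put $U=F-g_{-2}-g_{-1}-g_0$. This vanishes on the period. The bounds on $B_P''$ and on the bracket give $U\le C_0D^2$ outside it, with $C_0$ absolute. For every value of every slot, create a ball with trace

$$h_i=\frac{U-(N+3)C_i}N.$$

This has the form (5). It vanishes on the zero set of $C_i$, and for large $k$ it is at most $-a$ elsewhere. Do the same in periods $1,\dots,Q-1$, and create a ball for each $g_P$.

For $t$ in period 0, exactly $N+3$ balls contain $y(t)$: one per slot, together with $g_{-2},g_{-1},g_0$. Their traces sum to

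$$F-(N+3)S_t=\mathrm{const}-(N+3)\|y(\tau)-y(t+1)\|^2.$$

The same holds in every period. By Step 2, the iteration follows $y(0),y(1),\dots,y(QM)$.

There are $O(k^5Q)$ balls. In each trace, the basic functions have coefficients $O(NM)$, and the center has first coordinate within $O(M)$ of its period. Each trace takes a value in $[0,M^2]$ on that period. Hence all radii are $O(\sqrt k\,NM/\sqrt a)=O(k^4M)$.

Increase every squared radius by $a/2$, which changes no window along the curve. Let $r=\Theta(k^4M)$ bound the resulting radii. We call these balls the *curve balls*.

**Step 6: Starting at a feature.** Add a *height* coordinate, equal to zero for everything constructed so far. We descend the vertical line above $y(0)$.

Start at the center of a ball of radius $\Lambda$ at height $2\Lambda$. Suppose the iterate has height $\zeta$ and $W$ balls have been placed on this line. Add $100W$ balls centered on the line at height $3\zeta/4$, with radius $\zeta/4$. They contain no earlier iterate and no point of height zero. Every earlier ball containing the iterate has its center at height at most $2\zeta$. So, as long as no curve ball contains the iterate, the next height lies in $[0.74\zeta,0.77\zeta]$.

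These heights are fixed multiples of $\Lambda$. Choose $\Lambda\in[4r,8r]$ so that one of them equals $0.45M$, and stop there. This takes $O(\log k)$ stages and $W=k^{O(1)}$ balls in total. Give every curve ball multiplicity $W$.

The only positive traces at $\tau=0$ are $g_{-2}(0)$ and $g_{-1}(0)$, both $(1/4+o(1))M^2$. The previous heights exceed $0.58M$, so those iterates met no curve ball. At heights $\sqrt{a/2}<\zeta\le0.45M$, exactly these two curve balls contain the iterate.

Let $\bar o$ be the midpoint of their centers and $\bar g=(g_{-2}+g_{-1})/2$. Whenever the iterate is at such a height $\zeta$, add $2W$ balls with center $(2y(0)-\bar o,\zeta)$ and radius $\|\bar o-y(0)\|$. They touch the vertical line only at the iterate, and they cancel the horizontal pull of the two curve balls. The next iterate is on the line, at a height in $[0.4\zeta,0.8\zeta]$.

These new balls miss the curve. By the parallelogram identity, their trace is

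$$\bar g(0)-\bar g(\tau)-2\|y(\tau)-y(0)\|^2-\zeta^2.\tag{9}$$

For $0\le\tau<M$, we have $2\bar g=F-F(z_0)\tau^2/(2M^2)$, so $\bar g(0)-\bar g(\tau)\le\tau^2/4$. For $\tau\ge M$, use $\bar g(0)=M^2/4$ and $\bar g(\tau)\ge-\tau^2-M^2/4-1$. Since $\|y(\tau)-y(0)\|\ge\tau$, (9) is negative in both cases.

After $O(k)$ further steps, the height is at most $\sqrt{a/2}$. The window is then exactly that of $y(0)$, and the next iterate is $y(1)$.

**Step 7: Ending at the benign features.** Place all benign features at $(y(QM),-\Lambda)$, with the extra coordinate of Step 1 equal to zero. They first enter the window at $y(QM)$.

They form a majority, so the next iterate has height below $-\Lambda/2$ and lies within $(\Lambda+r)/2<\Lambda$ of them. No Byzantine ball extends below height $-\Lambda/4$. The following iterate is therefore the benign feature itself, which is a fixed point. Thus the starting feature is trusted.

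The construction uses $10k+8$ coordinates and at most $k^{C_1}Q$ Byzantine features, for an absolute constant $C_1\ge3$. Take $Q=\lfloor m/k^{C_1}\rfloor$ and place any unused Byzantine features far away. The starting feature is at least

$$\frac{QM}\Lambda=\Omega(Q/k^4)\ge\frac m{(\ln m)^C}$$

bandwidths from the benign features. ∎
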